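# THE RATE OF CONVERGENCE OF SUPREMA IN THE BRACKETING CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Jun and Levental studied the uniform CLT for martingale difference arrays under bracketing entropy. For uniformly bounded summands, we estimate the Wasserstein distance between the supremum of such a process and the Gaussian supremum. For IID observations and bracketing entropy of order $\epsilon^{-r}$, $0<r<2$, the distance is $O(n^{-(2-r)/(2(2+r))})$, and this order cannot be improved. The same rate holds for martingale differences whose brackets are controlled conditionally and whose conditional covariances are comparable to one kernel and add up to it. If their sum is random, there is an explicit additional term. For IID observations and bounded VC classes the rate is $O(n^{-1/2}\log^2 n)$. No nondegeneracy of the covariance is assumed. The proof uses log-concavity to bound third derivatives by a Fisher information.

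*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60F05, 60G42.

*Key words and phrases.* martingale difference array, bracketing entropy, rate of convergence, log-concavity, Fisher information.

## 1. Introduction and the main results

Bae, Jun and Levental [2] studied the uniform CLT for martingale difference arrays under a bracketing condition, following Ossiander [18] and Bae and Levental [1]. A main use of such a theorem is to replace the law of a supremum by the law of a Gaussian supremum. The purpose of this paper is to find the order of the resulting error for bounded summands. As far as we know, it had not been determined even for IID observations.

There are two established approaches. The first couples the whole process, as in Komlós, Major and Tusnády [14] and Berthet and Mason [5]. Its accuracy deteriorates with the dimension, already for indicators of balls; see Beck [3].

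The second restricts the process to a net of $N$ points and smooths the maximum. Chatterjee [7] and Chernozhukov, Chetverikov and Kato [8] obtain in this way an error of order $(n^{-1/2}\log^2N)^{1/3}$. In Kolmogorov distance, the order $n^{-1/4}$ is reached in [9], up to logarithms. The rates near $n^{-1/2}$ in [10, 12, 15] require nondegeneracy of the covariance, which is lost on fine nets. For martingale versions of the high-dimensional CLT, see Belloni and Oliveira [4] and Su and Sun [21].

We show that for bounded independent summands the Wasserstein error on a net is $n^{-1/2}\log N$, up to logarithms of $n$, for every covariance. Under polynomial entropy these logarithms disappear.

We work with one row of an array. Let $\mathcal F$ be countable, let $(\mathcal E_j)_{0\le j\le n}$ be a filtration, and write $E_j=E(\cdot\mid\mathcal E_j)$. Let $V_j(f)$ be $\mathcal E_j$-measurable with

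$$E_{j-1}V_j(f)=0,\qquad |V_j(f)|\le B\qquad(1\le j\le n,\ f\in\mathcal F).\tag{1}$$

Put
$$S_k=\sum_{j\le k}V_j,\qquad S=S_n,\qquad \Gamma_j(f,g)=E_{j-1}V_j(f)V_j(g).$$
Let $Z$ be a centered Gaussian process on $\mathcal F$ with covariance $\Gamma$. We write $\Lambda\preceq\Lambda'$ when $\Lambda'-\Lambda$ is positive semidefinite, and $\|\cdot\|$ for the supremum norm. The letter $C$ denotes a universal constant, and $C_L$ a constant depending only on $L$.

**Definition 1.** Let
$$d(S,Z)=\sup_{b,h}\Big|Eh\Big(\sup_f\,[S(f)+b(f)]\Big)-Eh\Big(\sup_f\,[Z(f)+b(f)]\Big)\Big|,$$
where $b:\mathcal F\to\mathbb R$ is bounded and $h:\mathbb R\to\mathbb R$ is $1$-Lipschitz.

Thus, for each drift $b$, the two suprema can be coupled with mean absolute difference at most $d(S,Z)$. Suprema of absolute values are covered by doubling the index set.

**Definition 2.** A nonincreasing function $H$ on $(0,1]$ with $H(\epsilon)\ge\log(e/\epsilon)$ is a *bracketing bound* if, for every $\epsilon\in(0,1]$, there is a nonrandom partition of $\mathcal F$ into at most $e^{H(\epsilon)}$ cells $A$ such that
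$$\sum_{j=1}^nE_{j-1}\sup_{f,g\in A}|V_j(f)-V_j(g)|^2\le\epsilon^2\quad\text{a.s.}$$
For $s\ge1$ and $B\le1$ we put
$$J(\epsilon)=\int_0^\epsilon\sqrt{H(x)}\,dx,\qquad K(s)=\inf_{0<\epsilon\le1}[H(\epsilon)+sJ(\epsilon)],\qquad \Delta(B)=B\int_1^{2/B}K(s)\frac{ds}{s}.$$

For dependent summands we will assume that, for some $L\ge1$,

$$\frac{\Gamma}{Ln}\preceq\Gamma_j\preceq\frac{L\Gamma}{n}\quad\text{a.s. for every }j.\tag{2}$$

For $0\le\eta\le1$, let $p(\eta)$ be the probability that $(1-\eta)\Gamma\preceq\sum_j\Gamma_j\preceq(1+\eta)\Gamma$ fails.

**Theorem 1.** *Assume (1) with $0<B\le1$, let $\sup_f\Gamma(f,f)\le1$, and let $H$ be a bracketing bound with $J(1)<\infty$.*

(a) *If each $V_j$ is independent of $\mathcal E_{j-1}$ and $\sum_j\Gamma_j=\Gamma$, then*
$$d(S,Z)\le C\Delta(B).$$

(b) *If (2) holds, then for every $\eta\in[0,1]$,*
$$d(S,Z)\le C_L\Big[\Delta(B)+\big(\sqrt\eta+p(\eta)\big)J(1)\Big].$$
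*In particular, $d(S,Z)\le C_L\Delta(B)$ when $\sum_j\Gamma_j=\Gamma$ almost surely.*

*Remark 1.* The hypotheses are stronger than those stated in [2]. The summands are bounded, (2) concerns linear combinations, and the brackets are measured conditionally, as in Nishiyama [17]. For independent summands the partitions are those of [2, Definition 2]. No theorem of [2] is used below. Remark 1 of that paper raises the possibility of chaining without stratification; the proof of our Lemma 1 needs none.

**Theorem 2.** *In Theorem 1, if $H(\epsilon)\le A\epsilon^{-r}$ with $0<r<2$, then*
$$\Delta(B)\le C_{A,r}\,B^{(2-r)/(2+r)}.$$
*If $H(\epsilon)\le v\log(A/\epsilon)$ with $A\ge e$ and $v\ge1$, then*
$$\Delta(B)\le CvB\log(2A/B)\log(2/B).$$

*Proof.* In the first case, $\epsilon=s^{-2/(2+r)}$ gives $K(s)\le C_{A,r}s^{2r/(2+r)}$. In the second, $\epsilon=1/s$ gives $K(s)\le Cv\log(As)$. Now integrate. $\square$

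For $B=n^{-1/2}$ the first rate has exponent $(2-r)/(2(2+r))$, which is shown to be optimal in Section 4. Combining the error $(n^{-1/2}\log^2N)^{1/3}$ with a net gives only $(2-r)/(2(6+r))$. For $r=1$ the two rates are $n^{-1/6}$ and $n^{-1/14}$.

Theorem 1 rests on a result for finite index sets. For a partition $\mathcal A$, write
$$\operatorname{osc}(x,\mathcal A)=\max_{A\in\mathcal A}\sup_{f,g\in A}|x(f)-x(g)|.$$

**Proposition 1.** *Let $\mathcal F$ have $N$ elements and assume (1) with $B>0$. Put $\sigma^2=\max_f\Gamma(f,f)$ and*
$$\kappa(s)=\min_{\mathcal A}\big[\log|\mathcal A|+sE\operatorname{osc}(Z,\mathcal A)\big]+\log(1+s\sigma),$$
$$\delta=B\Big(\log(2N)+\int_0^{1/B}\kappa(s)\frac{ds}{s}\Big).$$

(a) *If the $V_j$ are independent and their covariances add up to $\Gamma$, then $d(S,Z)\le C\delta$.*

(b) *If (2) holds and $\eta\in[0,1]$, there is a stopping time $\nu\le n$ with $P(\nu<n)\le p(\eta)$ and*
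$$d(S_\nu,Z)\le C_L\Big[\delta+\big(\sqrt\eta+p(\eta)\big)E\|Z\|\Big].$$

Use the trivial partition for $s\sigma\le1$ and singletons otherwise. Part (a) then gives, for arbitrary independent centered vectors in $\mathbb R^N$ with coordinates bounded by $B$,

$$d(S,Z)\le CB\,\log\big(N(2+\sigma/B)\big)\,\log(2+\sigma/B).\tag{3}$$

## 2. Proof of Theorem 1

We use a standard consequence of Freedman's inequality [13]. If $M_1,\dots,M_k$ are sums of martingale differences bounded by $2B$, each with total conditional variance at most $w^2$, then

$$E\max_{i\le k}|M_i|\le C\big(w\sqrt{\log(2k)}+B\log(2k)\big).\tag{4}$$

The next estimate is of a known type; see [17, 18]. We prove it from the fact that sums of nonnegative variables have sub-Gaussian lower tails, as in Maurer [16].

**Lemma 1.** *Assume (1), and let $\mathcal A$ be the partition of Definition 2 at level $\epsilon$. Then*
$$E\operatorname{osc}(S,\mathcal A)\le C\big(J(\epsilon)+BH(\epsilon)\big).$$

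*Proof.* Let $\epsilon_q=2^{-q}\epsilon$, and let $\mathcal A_q$ be the common refinement of the partitions at levels $\epsilon_0,\dots,\epsilon_q$. Denote by $A_q(f)$ its cell containing $f$. Put
$$U_j(A)=\sup_{f\in A}V_j(f),\qquad U(A)=\sum_j\big(U_j(A)-E_{j-1}U_j(A)\big).$$

Let $A'\in\mathcal A_{q+1}$ be contained in $A\in\mathcal A_q$. The variables $Y_j=U_j(A)-U_j(A')$ are nonnegative, and $\sum_jE_{j-1}Y_j^2\le\epsilon_q^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have for $\theta>0$
$$E_{j-1}e^{\theta(E_{j-1}Y_j-Y_j)}\le e^{\theta^2E_{j-1}Y_j^2/2}.$$
The associated supermartingale gives $Ee^{\theta(U(A')-U(A))}\le e^{\theta^2\epsilon_q^2/2}$. Hence
$$E\max_{A'}\big(U(A')-U(A)\big)_+\le\epsilon_q\sqrt{2\log(1+|\mathcal A_{q+1}|)}\le C\epsilon_q\sum_{l\le q+1}\sqrt{H(\epsilon_l)}.$$
The sum of these bounds over $q$ is at most $CJ(\epsilon)$. Moreover,
$$S(f)-U(A_q(f))\le\sum_jE_{j-1}\big(U_j(A_q(f))-V_j(f)\big)\le\sqrt n\,\epsilon_q\longrightarrow0.$$
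It follows that $E\sup_f\big(S(f)-U(A_0(f))\big)_+\le CJ(\epsilon)$.

Define $U^-(A)$ in the same way with infima. The argument applied to $-V_j$ gives $E\sup_f\big(U^-(A_0(f))-S(f)\big)_+\le CJ(\epsilon)$. Finally, (4) bounds $E\max_{A\in\mathcal A}|U(A)-U^-(A)|$ by $C(\epsilon\sqrt{H(\epsilon)}+BH(\epsilon))$. Adding the three estimates proves the lemma. $\square$

We now prove Theorem 1, taking $L=1$ in case (a). A cell at level $\epsilon$ has diameter at most $\sqrt L\,\epsilon$ in the canonical metric of $Z$. Dudley's entropy bound [11] therefore gives, for the partition $\mathcal A$ at that level,

$$E\operatorname{osc}(Z,\mathcal A)\le C_LJ(\epsilon),\qquad E\|Z\|\le C_LJ(1).\tag{5}$$

We also have

$$K(s)\ge\log(1+s),\qquad K(1)\ge J(1),\qquad \Delta(B)\ge(\log2)\,BK(1/B).\tag{6}$$

The first inequality follows from $H(\epsilon)+sJ(\epsilon)\ge\log(e/\epsilon)+s\epsilon$. The second follows from $J(1)\le J(\epsilon)+\sqrt{H(\epsilon)}$, and the third from the monotonicity of $K$.

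Choose $\epsilon$ with $BH(\epsilon)+J(\epsilon)\le2BK(1/B)$. Pick one point $f_A$ from each cell of the corresponding partition $\mathcal A$, and call the resulting set $T$. For bounded functions $x$ and $b$,
$$\Big|\sup_f[x(f)+b(f)]-\max_{A}\big[x(f_A)+\sup_Ab\big]\Big|\le\operatorname{osc}(x,\mathcal A).$$
By Lemma 1, (5) and (6),
$$d(S,Z)\le d(S|_T,Z|_T)+C_L\Delta(B).$$

Apply Proposition 1 on $T$. Restricting the partitions of Definition 2 to $T$ shows that $\kappa(s)\le C_LK(s)$ for $s\ge1$. The trivial partition gives $\kappa(s)\le C_LsJ(1)$ for $s\le1$. Since $\log|T|\le H(\epsilon)$, we obtain $\delta\le C_L\Delta(B)$. This proves (a).

For (b) it remains to remove the stopping time. Given $\{\nu=k\}$, the array $(V_j)_{j>k}$ still satisfies (1) and Definition 2. Its total conditional variances are at most $L$. Lemma 1 at level $1$, together with (4) for one point from each cell, gives
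$$E\|S-S_\nu\|\le C_Lp(\eta)\big(J(1)+BH(1)\big).$$
Since $BH(1)\le C\Delta(B)$, part (b) follows. $\square$

## 3. Proof of Proposition 1

Identify $\mathcal F$ with $\{1,\dots,N\}$, and fix a drift $b$ and a $1$-Lipschitz function $h$. The soft maximum and the interpolation below are familiar from [7, 8, 20]. Completing the conditional variance by a Gaussian term is also classical; see Bolthausen [6]. The new step is Lemma 3.

Let $\beta=1/(36B)$ and define
$$m(x)=\frac1\beta\log\sum_ie^{\beta x_i},\qquad \pi_i(x)=\partial_im(x)=e^{\beta(x_i-m(x))},\qquad k(t)=\frac{\beta}{4\cosh^2(\beta t/2)}.$$
The logistic density $k$ is log-concave, $|(\log k)'|\le\beta$, and $\int|t|k(t)\,dt\le2/\beta$. Put
$$\varphi(x)=\int h(t)k(t-m(x))\,dt.$$
This function is smooth and $1$-Lipschitz for $\|\cdot\|$, and

$$\big|\varphi(x)-h(\max_ix_i)\big|\le(\log N+2)/\beta\le CB\log(2N).\tag{7}$$

For a positive semidefinite matrix $R$, let $G_R$ be centered Gaussian with covariance $R$, and put $u_R(y)=E\varphi(y+G_R)$.

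Let $\omega=(i,t)$ range over $\{1,\dots,N\}\times\mathbb R$, with $d\omega$ the product of counting and Lebesgue measure. Define
$$\ell_\omega(x)=\pi_i(x)k(t-m(x)),\qquad q_\omega(y)=E\ell_\omega(y+G_R),\qquad\psi_\omega=\log q_\omega.$$
Then $\int q_\omega(y)\,d\omega=1$. This density is a smoothed joint law of the location and the value of the maximum of $y+G_R$. For a vector $a$ and a positive semidefinite matrix $\Lambda$, define the Fisher informations
$$I_y(a)=\int\langle\nabla\psi_\omega(y),a\rangle^2q_\omega(y)\,d\omega,\qquad I_y(\Lambda)=\int\nabla\psi_\omega(y)^{\mathsf T}\Lambda\nabla\psi_\omega(y)\,q_\omega(y)\,d\omega.$$
Their dependence on $R$ is left implicit.

Each derivative of $\log\ell_\omega$ of positive order is bounded uniformly in $x$ and $\omega$. Hence the derivatives of $\ell_\omega$ and $q_\omega$ are bounded by constant multiples of the functions themselves. This justifies all differentiations under integral signs below.

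**Lemma 2.** *Each $\psi_\omega$ is concave, and $|\langle\nabla\psi_\omega,a\rangle|\le1/12$ whenever $\|a\|\le B$.*

*Proof.* We have $\log\ell_\omega(x)=\beta x_i+\chi(m(x))$, where $\chi(z)=-\beta z+\log k(t-z)$. The function $\chi$ is concave and $-2\beta\le\chi'\le0$. Since $m$ is convex, $\ell_\omega$ is log-concave. Marginals of log-concave functions are log-concave, by Prékopa [19], so $q_\omega$ is log-concave.

As $\nabla m$ is a probability vector, $|\langle\nabla\ell_\omega,a\rangle|\le3\beta\|a\|\ell_\omega$. Averaging preserves this inequality. $\square$

**Lemma 3.** *For all $y,a,c\in\mathbb R^N$,*
$$|D^3u_R(y)[c,a,a]|\le2\|c\|\,I_y(a).\tag{8}$$
*If $\|a\|,\|c\|\le B$, then*
$$|I_{y+c}(a)-I_y(a)|\le\tfrac14\big(I_y(a)+I_y(c)\big).\tag{9}$$

*Proof.* Suppress $\omega$, and write $\psi_a,\psi_{ac}$ for directional derivatives. Differentiating $\int q=1$ twice gives $\int(\psi_a^2+\psi_{aa})q=0$. By Lemma 2, $\psi_{aa}\le0$. Therefore

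$$\int|\psi_{aa}|\,q=I_y(a).\tag{10}$$

The definition of $\varphi$ gives $Du_R(y)[c]=\int c_ih'(t)q_\omega(y)\,d\omega$. Differentiating twice more,
$$D^3u_R(y)[c,a,a]=\int c_ih'(t)\,(\psi_a^2+\psi_{aa})\,q\,d\omega.$$
Now (10) proves (8).

For (9), put $\alpha(s)=I_{y+sc}(a)$ and $\gamma(s)=I_{y+sc}(c)$. Then
$$\alpha'=\int(\psi_c\psi_a^2+2\psi_a\psi_{ac})\,q.$$
Concavity gives $|\psi_{ac}|\le|\psi_{aa}|^{1/2}|\psi_{cc}|^{1/2}$. By Lemma 2, (10) and the Cauchy–Schwarz inequality,
$$|\alpha'|\le\frac{\alpha+2\sqrt{\alpha\gamma}}{12}\le\frac{2\alpha+\gamma}{12},\qquad|\gamma'|\le\frac{\gamma}{4}.$$
Thus $|(\alpha+\gamma)'|\le(\alpha+\gamma)/3$, and $\alpha+\gamma\le\frac32(\alpha(0)+\gamma(0))$ on $[0,1]$. Integrating $|\alpha'|\le(\alpha+\gamma)/6$ gives (9). $\square$

**Lemma 4.** *If $R\preceq\rho\Gamma$, then $I_y(R)\le C\kappa(\sqrt\rho/B)$ for every $y$.*

*Proof.* Write $G_R=R^{1/2}g$ with $g$ standard Gaussian. Given $g$, draw $\omega=(i,t)$ with density $\ell_\omega(y+G_R)$. Gaussian integration by parts gives
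$$R^{1/2}\nabla\psi_\omega(y)=E(g\mid\omega).$$
A law with mean $z$ has relative entropy at least $|z|_2^2/2$ with respect to the standard Gaussian law. This is the variational formula for entropy applied to $\langle z,\cdot\rangle$. Writing $\mathsf I$ for mutual information, we get
$$I_y(R)=E|E(g\mid\omega)|_2^2\le2\,\mathsf I(g;\omega)\le2\,\mathsf I(g;i)+2\,\mathsf I(g;t).$$
The last step holds because $i$ and $t$ are conditionally independent given $g$. Recall also that mutual information is at most the mean relative entropy of the conditional law with respect to any fixed law.

Fix a partition $\mathcal A$. For $i\in A\in\mathcal A$ put
$$\mu_i=\frac1{|\mathcal A|}\,\frac{e^{\beta y_i}}{\sum_{l\in A}e^{\beta y_l}}.$$
This is a probability vector, and $\pi_i(y+G_R)\le|\mathcal A|\,e^{\beta\operatorname{osc}(G_R,\mathcal A)}\mu_i$. Consequently,
$$\mathsf I(g;i)\le\log|\mathcal A|+\beta E\operatorname{osc}(G_R,\mathcal A)\le\log|\mathcal A|+\beta\sqrt\rho\,E\operatorname{osc}(Z,\mathcal A).$$
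For the second inequality, add an independent Gaussian vector with covariance $\rho\Gamma-R$ and use Jensen's inequality.

Next let $M=m(y+G_R)$ and $x=\beta\sqrt\rho\,\sigma$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le\rho\sigma^2$. Comparison with the fixed density $k(\cdot-EM)$ yields
$$\mathsf I(g;t)\le\beta E|M-EM|\le x.$$
The density $k$ has variance $\pi^2/(3\beta^2)$ and entropy $2-\log\beta$. Since the normal law maximizes entropy for a given variance, we also have
$$\mathsf I(g;t)\le\tfrac12\log\big(2\pi e(x^2+\pi^2/3)\big)-2.$$
Together these bounds give $\mathsf I(g;t)\le C\log(1+x)$. Minimize over $\mathcal A$ and use $\beta\le1/B$. $\square$

**Lemma 5.** *Let $X$ be centered, with $\|X\|\le B$ and covariance $\Lambda$. For $0<\lambda\le1$,*
$$\Big|E\Big[\operatorname{tr}\big(\Lambda D^2u_R(y+\lambda X)\big)-\lambda^{-1}Du_R(y+\lambda X)[X]\Big]\Big|\le5B\,I_y(\Lambda)\le10B\,EI_{y+\lambda X}(\Lambda).$$

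*Proof.* Let $X'$ be an independent copy of $X$, and expand both terms at $y$. The term $EDu_R(y)[X]$ vanishes, and the second derivatives cancel. What remains is
$$\lambda\int_0^1E\Big(D^3u_R(y+s\lambda X)[X,X',X']-(1-s)D^3u_R(y+s\lambda X)[X,X,X]\Big)ds.$$
We have $EI_y(X)=EI_y(X')=I_y(\Lambda)$. By (9), both $EI_{y+s\lambda X}(X')$ and $EI_{y+s\lambda X}(X)$ lie between $\frac12I_y(\Lambda)$ and $\frac32I_y(\Lambda)$. The upper bound and (8) give the first inequality. The lower bound for $X'$ at $s=1$ gives the second. $\square$

*Proof of Proposition 1.* (a) For $0\le\tau\le1$ put
$$\lambda=\sqrt{1-\tau},\qquad Y=b+\lambda S,\qquad\Phi(\tau)=Eu_{\tau\Gamma}(Y).$$
Then $\Phi$ is continuous, $\Phi(0)=E\varphi(b+S)$ and $\Phi(1)=E\varphi(b+Z)$. Let $\Lambda_j$ be the covariance of $V_j$. For $0<\tau<1$, the heat equation gives
$$\Phi'(\tau)=\frac12\sum_jE\Big[\operatorname{tr}\big(\Lambda_jD^2u_{\tau\Gamma}(Y)\big)-\lambda^{-1}Du_{\tau\Gamma}(Y)[V_j]\Big].$$
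Apply Lemma 5 to the $j$th term, conditionally on the other summands. With Lemma 4, this yields
$$|\Phi'(\tau)|\le5B\sum_jEI_Y(\Lambda_j)=\frac{5B}{\tau}EI_Y(\tau\Gamma)\le\frac{CB}{\tau}\kappa(\sqrt\tau/B).$$
Integrate in $\tau$ and use (7). This proves (a).

(b) We may assume $\eta\ge1/n$. Indeed, $p$ is nonincreasing, and (1) and (2) give $\sigma^2\le LnB^2$. Hence
$$n^{-1/2}E\|Z\|\le C_LB\sqrt{\log(2N)}\le C_L\delta.$$

Let $\Omega_j$ be the event on which
$$\sum_{l\le j}\Gamma_l+\frac{n-j}{Ln}\Gamma\preceq(1+\eta)\Gamma\quad\text{and}\quad\sum_{l\le j}\Gamma_l+\frac{L(n-j)}{n}\Gamma\succeq(1-\eta)\Gamma.$$
The event $\Omega_0$ is certain, and $\Omega_j\in\mathcal E_{j-1}$ for $j\ge1$. By (2), these events decrease. Thus $\nu=\max\{j:\Omega_j\text{ occurs}\}$ is a stopping time, and $P(\nu<n)=p(\eta)$.

Put
$$R_j=(1+2\eta)\Gamma-\sum_{l\le j}\Gamma_l,\qquad\tau_j=\eta+\frac{n-j}{n}.$$
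On $\Omega_j$, $j\ge1$, every matrix $R=R_j+\tau\Gamma_j$ with $0\le\tau\le1$ satisfies

$$\frac{\tau_j}{L}\Gamma\preceq R\preceq4L\tau_j\Gamma,\qquad\Gamma_j\preceq\frac{L^2}{n\tau_j}R.\tag{11}$$

Work conditionally on $\mathcal E_{j-1}$, on the event $\Omega_j$. Let $y=b+S_{j-1}$ and
$$\Phi_j(\tau)=E_{j-1}u_{R_j+\tau\Gamma_j}\big(y+\sqrt{1-\tau}\,V_j\big).$$
The function $\kappa$ is nondecreasing and concave with $\kappa(0)=0$, so $\kappa(cs)\le c\kappa(s)$ for $c\ge1$. Lemmas 4 and 5, together with (11), give
$$|\Phi_j'(\tau)|\le\tfrac52B\,I_y(\Gamma_j)\le C_LB\,\frac{\kappa(\sqrt{\tau_j}/B)}{n\tau_j}.$$

The endpoint values are $\Phi_j(0)=E_{j-1}u_{R_j}(b+S_j)$ and $\Phi_j(1)=u_{R_{j-1}}(b+S_{j-1})$. Multiply their difference by $1_{\Omega_j}$, take expectations, and sum over $j$. We obtain
$$\big|Eu_{R_\nu}(b+S_\nu)-u_{R_0}(b)\big|\le C_LB\sum_{j=1}^n\frac{\kappa(\sqrt{\tau_j}/B)}{n\tau_j}\le C_LB\int_0^2\kappa(\sqrt\tau/B)\frac{d\tau}{\tau}\le C_L\delta.$$
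Here the $j$th term was compared with the integral over $[\tau_j,\tau_j+1/n]$, using $\tau_j\ge1/n$.

Since $\varphi$ is $1$-Lipschitz,
$$|u_{R_0}(b)-E\varphi(b+Z)|\le\eta E\|Z\|.$$
Also, $R_\nu\preceq3\eta\Gamma$ on $\{\nu=n\}$, and $R_\nu\preceq3\Gamma$ always. Therefore
$$E\big|u_{R_\nu}(b+S_\nu)-\varphi(b+S_\nu)\big|\le\sqrt3\,\big(\sqrt\eta+p(\eta)\big)E\|Z\|.$$
The stopping time does not depend on $b$ or $h$. These estimates and (7) prove (b). $\square$

## 4. Applications to stationary martingale differences and empirical processes

In this section $\mathcal F$ is a countable class of measurable functions with $|f|\le1$, and $P$ is the common law of observations $\xi_j$. Let $N_{[\,]}(\epsilon)$ be the least number of brackets of $L_2(P)$-size at most $\epsilon$ that cover $\mathcal F$. Consider the condition

$$\log N_{[\,]}(\epsilon)\le A\epsilon^{-r}\quad(0<\epsilon\le1),\qquad\text{where }0<r<2.\tag{12}$$

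We begin with the stationary setting of [1] and [2, Section 4].

**Theorem 3.** *Let $(\xi_j)$ be stationary, let $\mathcal E_j=\sigma(\xi_l:l\le j)$, and suppose that $E_{j-1}f(\xi_j)=0$ for $f\in\mathcal F$. Assume (12). Suppose that the conditional law of $\xi_j$ given $\mathcal E_{j-1}$ is at most $LP$, and that $E_{j-1}g(\xi_j)^2\ge Pg^2/L$ for every $g$ in the linear span of $\mathcal F$. Let $S(f)=n^{-1/2}\sum_{j=1}^nf(\xi_j)$, and let $Z$ have covariance $P(fg)$. Then*
$$d(S,Z)\le C_{A,r,L}\Big(n^{-\frac{2-r}{2(2+r)}}+\inf_{0\le\eta\le1}\big[\sqrt\eta+p(\eta)\big]\Big).$$
*The infimum is zero if $E_{j-1}f(\xi_j)g(\xi_j)=P(fg)$ for all $f,g\in\mathcal F$.*

*Proof.* Take $V_j(f)=n^{-1/2}f(\xi_j)$ and $B=n^{-1/2}$. The assumptions give (2). Brackets of size $\epsilon/\sqrt L$ provide the partitions of Definition 2, with $H(\epsilon)=C_{A,r,L}\epsilon^{-r}$. Apply Theorems 1(b) and 2. $\square$

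For IID observations, write $\mathbb G_nf=n^{-1/2}\sum_{j=1}^n(f(\xi_j)-Pf)$, and let $\mathbb G$ be the $P$-Brownian bridge.

**Theorem 4.** *Let the $\xi_j$ be IID.*

(a) *Under (12),*
$$d(\mathbb G_n,\mathbb G)\le C_{A,r}\,n^{-\frac{2-r}{2(2+r)}}.$$

(b) *Suppose that, for every probability measure $Q$ and every $\epsilon\in(0,1]$, the class $\mathcal F$ is covered by $(A/\epsilon)^v$ balls of radius $\epsilon$ in $L_2(Q)$, where $A\ge e$ and $v\ge1$. Then*
$$d(\mathbb G_n,\mathbb G)\le C\,\frac{v\log(An)\log(2n)}{\sqrt n}.$$

(c) *For every $r\in(0,2)$ there are a law $P$ and a class of indicators, satisfying (12) for some $A$, such that*
$$E\sup_f\mathbb Gf-E\sup_f\mathbb G_nf\ge\tfrac1{400}\,n^{-\frac{2-r}{2(2+r)}}\qquad(n=8^k,\ k\ge1).$$
*Thus the order in (a) is optimal.*

*Proof.* For (a) and (b), take $V_j(f)=(f(\xi_j)-Pf)/(2\sqrt n)$ and $B=n^{-1/2}$. Part (a) follows from Theorems 1(a) and 2.

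(b) Let $\mathcal A_\epsilon$ be a partition subordinate to an $L_2(P)$ cover of radius $\epsilon$, and put $H(\epsilon)=v\log(A/\epsilon)$. Apply Dudley's bound and the local maximal inequality [8, Corollary 5.1] to the differences within cells. They give
$$E\operatorname{osc}(\mathbb G,\mathcal A_\epsilon)\le C\epsilon\sqrt{H(\epsilon)},\qquad E\operatorname{osc}(\mathbb G_n,\mathcal A_\epsilon)\le C\Big(\epsilon\sqrt{H(\epsilon)}+\frac{H(\epsilon)}{\sqrt n}\Big).$$
Reduce to a net as in Section 2, with $\epsilon=n^{-1/2}$. On this net, the partitions $\mathcal A_{1/s}$ give $\kappa(s)\le Cv\log(As)$ for $s\ge1$. The trivial partition gives $\kappa(s)\le Cs\sqrt{v\log A}$ for $s\le1$. Now apply Proposition 1(a).

(c) We use a class of Borisov–Durst type; see [11]. Let $\theta=r/(2+r)<1/2$. For each $l\ge1$, take $m_l=\lfloor8^{l\theta}\rfloor$ atoms of mass $8^{-l}$. Their total mass is less than one, and we put the remaining mass on an extra point. Let $\mathcal F$ consist of the indicators of finite sets of the chosen atoms.

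Fixing the values on the first $l$ generations gives $2^{m_1+\dots+m_l}$ brackets of squared size at most $C8^{-l(1-\theta)}$. Since $2\theta/(1-\theta)=r$, condition (12) holds.

Each of the two suprema is the sum, over the atoms, of the positive parts of the process. Consider an atom of mass $p$, and let $M$ be its binomial count. Its contribution to $\sqrt n\,(E\sup\mathbb G-E\sup\mathbb G_n)$ is
$$D(p)=\sqrt{\frac{np(1-p)}{2\pi}}-E(M-np)_+.$$
Let $n=8^k$, so that either $np\le1/8$ or $np$ is an integer. In the first case $E(M-np)_+\le np$, and $D(p)\ge0$ follows from $p\le1/8$. In the second case, de Moivre's formula and Stirling's formula give
$$E(M-np)_+=np(1-p)\,P(M=np)\le\sqrt{\frac{np(1-p)}{2\pi}},$$
so again $D(p)\ge0$. Finally, each of the $m_k$ atoms with $np=1$ has
$$D(p)=\sqrt{\frac{1-1/n}{2\pi}}-\Big(1-\frac1n\Big)^n\ge\sqrt{\frac7{16\pi}}-\frac1e>\frac1{200}.$$
Since $m_k\ge n^\theta/2$, the claim follows. $\square$

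*Remark 2.* Countable classes of monotone functions from $\mathbb R$ to $[0,1]$ satisfy (12) with $r=1$; see [22]. Their rate is therefore $O(n^{-1/6})$. Countable classes of orthants, half-spaces or balls in any fixed dimension fall under (b). Their rate is $O(n^{-1/2}\log^2n)$, uniformly in $P$.

*Remark 3.* For $n\ge8$, the class of all subsets of $m\le n$ atoms of mass $1/n$ has $N=2^m$ elements and VC dimension $m$. The computation in (c) gives $d(\mathbb G_n,\mathbb G)\ge m/(200\sqrt n)$. Hence the linear dependence on $\log N$ in (3), and on $v$ in Theorem 4(b), is necessary. We do not know whether the remaining logarithms of $n$ can be reduced.

*Remark 4.* The optimality above concerns the Wasserstein distance. If the Gaussian supremum has a density bounded by $D$, the usual smoothing argument bounds the Kolmogorov distance by $\sqrt{2D\,d(S,Z)}$. We do not claim that this latter bound is sharp.
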